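\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{\mathrm T}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Ec}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Noise Limit of Clustering by Few Weighted Averages, for About $\sqrt N$ Gaussian Clusters in Very High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a network of $N$ sensors that looks for a cluster by repeatedly forming a weighted average of its measurements and comparing each measurement with it. Mean shift and the centroid estimation of CENTREx work in this way. We determine how much noise such a procedure can tolerate when the centroids are Gaussian, the labels are uniform, and the number $K$ of clusters satisfies $N/K^2\to s\in(0,\infty)$. Let $\mu^2$ be the signal-to-noise ratio of the comparison of two measurements, and let $\lambda=s\mu^2$, so that the spectral threshold is $\lambda=1$. The limit is the curve $\mu^2=\lambda-1-\log\lambda$, $\lambda<1$. Above it, in dimension $d\ge N^{1+\varepsilon}$, an algorithm that is given $K$ and $\mu$ recovers the cluster of any sensor exactly with $O(\log^*N)$ averages. Below it, in dimension $d\gg N^3$, no procedure that uses at most $(\log N)^{1/20}$ averages can find two sensors of the same cluster, however it chooses its weights. For $K=\sqrt N$, the limit is $e$ times lower than the spectral threshold. The converse uses no complexity assumption and concerns the full mixture, whose signal has rank of order $\sqrt N$.
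\end{abstract}

\section{Introduction}

A network without fusion center can compute a weighted average of its measurements and make it known to every sensor. Each sensor can then evaluate its distance to the result. Since every such round costs communication, one would like to know what a few of them can achieve.

Pastor, Dupraz and Socheleau~\cite{PDS} built the clustering algorithm CENTREx on this operation. It starts from one measurement, which we call the seed, and iterates a weighted average whose weights are p-values of a Wald test. It then marks the measurements that are close to the limit, and starts again from an unmarked one. The analysis in~\cite{PDS} lets the distances between centroids tend to infinity; see~\cite{DPS,PDHA} for extensions. For a finite separation $\Delta$ in dimension $d$, a heuristic in~\cite{PDS} predicts failure above a noise level $\sigma_{\rm lim}$ of order $\Delta/\sqrt d$. The guarantees for mean shift in~\cite{Azizyan,Huang} have the same scale. This leaves a basic question: with the best possible weights, what is the true noise limit of this way of clustering?

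The two high-dimensional experiments of~\cite{PDS} use $100$ vectors in $10$ clusters and $90$ images in $9$ clusters. In both, $K$ is close to $\sqrt N$. This is also where the two standard polynomial-time approaches meet. With unit noise variance, semidefinite programming works when $\Delta^2\gtrsim\sqrt{dK^2/N}$ for $d\ge N$~\cite{GV}, and pairwise tests work when $\Delta^2\gtrsim\sqrt{d\log N}$. Even, Giraud and Verzelen~\cite{EGV} showed that low-degree polynomials do no better, up to polylogarithmic factors; see~\cite{CV} for lower dimensions. For fixed large $K$, the spectral threshold $\Delta^2=2\sqrt{dK^2/N}$ is conjectured to be the exact limit of efficient algorithms~\cite{Lesieur}. In the sparse stochastic block model, Chin, Mossel, Sohn and Wein~\cite{CMSW} showed that the analogous threshold can be crossed efficiently when $K$ is polynomially larger than $\sqrt N$. They left the window $K\asymp\sqrt N$ open.

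In what follows, we answer the above question in this window, for Gaussian centroids and uniform labels. Theorem~\ref{thm} gives an explicit threshold, strictly below the spectral one. Above it, if $d\ge N^{1+\varepsilon}$, a seeded iteration with likelihood-ratio weights recovers a cluster exactly in $O(\log^*N)$ rounds, where $\log^*$ is the iterated logarithm. The tolerated noise level exceeds $\sigma_{\rm lim}$ by a factor of order $d^{1/4}$. Below the threshold, if $d\gg N^3$, no choice of weights succeeds in $(\log N)^{1/20}$ rounds.

The algorithm owes its exponential weights to message passing for a single hidden clique or submatrix~\cite{DM,HWX}, whose signal-to-noise ratio follows the recursion $a\mapsto\lambda e^a$. There, the row sums start the recursion. In a balanced mixture they carry no usable signal. The seed takes their place, and the recursion becomes $a\mapsto\mu^2+\lambda(e^a-1)$.

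The converse is the main part of the paper. Optimality results for message passing such as~\cite{CMW} assume a fixed rank, a fixed number of iterations and Lipschitz updates. Simchowitz, El Alaoui and Recht~\cite{SER} allow arbitrary adaptive queries, for uniformly distributed spikes, and we borrow their idea of truncating the likelihood. Our signal, however, consists of about $\sqrt N$ sparse components that are tied together by the partition. Second-moment bounds then lose a factor $\exp(N^{1/4+o(1)})$, whereas we must exclude events of merely polynomially small probability, such as drawing two seeds from one cluster. We use moment bounds for large sets of sensors, and descend from large sets to pairs by a bootstrap on the energy of the posterior mean.

The paper is organized as follows. Section~\ref{sec:model} sets out the model and the class of protocols. Section~\ref{sec:theory} states the result and proves the core of the converse. Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:concl} concludes. The appendices complete the proofs.

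\section{Signal model}\label{sec:model}

Sensor $j\in\{1,\dots,N\}$ observes
\[
Y_j=\theta_{z_j}+X_j\in\R^d .
\]
The labels $z_j$ are uniform in $\{1,\dots,K\}$, the noise vectors $X_j$ are $\mathcal N(0,I_d)$, and the centroids $\theta_k$ are $\mathcal N(0,\eta I_d)$, as in the $100$-dimensional experiment of~\cite{PDS}. All these variables are independent. Let $Y$ be the matrix with rows $Y_j$, let $C_k=\{j:z_j=k\}$, and set $m=N/K$. We let $N\to\infty$ and assume that
\begin{equation}\label{eq:regime}
s_N:=\frac N{K^2}\to s\in(0,\infty),\qquad \mu:=\frac{\eta\sqrt d}{1+\eta}\ \text{ is a positive constant.}
\end{equation}
Squared distances between centroids are close to $\Delta^2=2\eta d$, so that $\mu\sim\Delta^2/(2\sqrt d)$. For $i\ne j$, the variable $\ip{Y_i}{Y_j}/\sqrt d$ is approximately $\mathcal N(\mu,1)$ if $z_i=z_j$, and $\mathcal N(0,1)$ otherwise.

A \emph{protocol} knows the parameters of the model and all the norms $\|Y_j\|$. In one \emph{round}, it chooses weights $w\in\R^N$, the network forms $c=\sum_jw_jY_j$, and the protocol learns the $N$ numbers $\ip{Y_j}{c}$. These determine all the distances $\|Y_j-c\|$. The weights and the final output are arbitrary measurable, possibly randomized, functions of the numbers learned so far. Computation between rounds is unrestricted.

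Broadcasting a seed is one round. So is one iteration of the centroid estimation of CENTREx, or of mean shift with any radial kernel, which may change between iterations. One iteration of K-means counts as $K$ rounds.

Below, $\one$ is the all-ones vector, $\one_A$ is the indicator of $A$, and $C,c$ are positive constants that may change from line to line. Inequalities are meant for large $N$.

\section{Theoretical framework}\label{sec:theory}

\subsection{The threshold}

Let $\mu_c=\mu_c(s)$ be the unique solution in $(0,s^{-1/2})$ of
\[
\mu_c^2=s\mu_c^2-1-\log(s\mu_c^2).
\]
When $s\mu^2<1$, the function $a\mapsto\mu^2+s\mu^2(e^a-1)-a$ is minimal at $a=-\log(s\mu^2)$. Otherwise it increases on $[0,\infty)$. Hence its infimum over $a\ge0$ is positive if $\mu>\mu_c$ and negative if $\mu<\mu_c$.

\begin{Theorem}\label{thm}
Assume \eqref{eq:regime}.

(a) Let $\mu>\mu_c$ and $d\ge N^{1+\varepsilon_0}$ for a fixed $\varepsilon_0>0$. The protocol of Section~\ref{sec:algo} returns exactly the cluster of a given seed in $O(\log^*N)$ rounds, with probability $1-N^{-\omega(1)}$. With the same probability bound, $K$ runs recover the whole partition.

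(b) Let $\mu<\mu_c$ and $d/N^3\to\infty$. If a protocol uses at most $(\log N)^{1/20}$ rounds and outputs two distinct sensors, then the probability that they belong to the same cluster tends to $0$, uniformly over protocols.
\end{Theorem}

The spectral threshold is $s\mu^2=1$. For $s=1/4,\,1,\,4,\,100$, the value of $s\mu_c^2$ is about $0.20,\,0.37,\,0.56,\,0.87$. For $s=1$ it is exactly $1/e$.

\subsection{A stopped linear oracle}

In the rest of this section $\mu<\mu_c$, so we can fix $R$ such that
\begin{equation}\label{eq:R}
1+s(e^{\mu^2R}-1)<R .
\end{equation}
Set $x_k=\one_{C_k}-\one/K$ and $M=\sum_kx_kx_k^\tp$. Then $\sum_kx_k=0$, $M_{ij}=\one_{z_i=z_j}-1/K$, and $(Mw)_j=\ip{x_{z_j}}w$.

Appendix~\ref{app:red} reduces protocols to an oracle that answers adaptive orthonormal queries $w_1,\dots,w_\nu$ by $\mu Mw_\tau+\mathcal N(0,I_N)$. We study a version whose signal is switched off once the queries become too informative. Let $\nu\le(\log N)^{1/6}$ and $D=C_1\nu^2$, where $C_1$ is a constant to be chosen. With $W_\tau=(w_1,\dots,w_\tau)$, define the decreasing events
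\[
G_\tau=\Big\{\max_k\|W_\tau^\tp x_k\|^2\le R,\quad\sum_k\|W_\tau^\tp x_k\|^2\le D\Big\}.
\]
The \emph{stopped oracle} produces a path $(y_t)_{0\le t\le\nu}$ in $\R^N$ with
\[
dy_t=u_t\,dt+dB_t,\qquad u_t=\mu\one_{G_\tau}Mw_\tau\quad(\tau-1<t\le\tau).
\]
Here $B$ is a standard Brownian motion, and $w_\tau$ depends on the path up to time $\tau-1$.

\begin{Proposition}\label{prop:core}
If $C_1$ is large enough, the following holds for every randomized rule that queries the stopped oracle and outputs two distinct sensors. With probability at least $1-N^{-1/5}$, the event $G_\nu$ holds and the two sensors have different labels.
\end{Proposition}

By conditioning on its randomness, we may take the rule to be deterministic. We call a function of the path \emph{observable}. Define the \emph{fields}
\[
b_k=\big(\one_{G_\tau}\ip{x_k}{w_\tau}\big)_{\tau\le\nu}\in\R^\nu .
\]
For every labeling and every path, $b=(b_k)$ belongs to
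\[
\mathcal B=\Big\{b:\ \sum_kb_k=0,\quad\max_k\|b_k\|^2\le R,\quad\sum_k\|b_k\|^2\le D\Big\}.
\]

\subsection{Two moment inequalities}

Let $\Pb_0$ be the Wiener measure and $L(z)$ the density, with respect to $\Pb_0$, of the path given the labeling $z$. Consider labelings $z^1,\dots,z^q$, with fields $b^1,\dots,b^q$ on a common path. Girsanov's formula gives
\begin{equation}\label{eq:rep}
\prod_iL(z^i)=L^+\exp\Big(\mu^2\sum_{i<i'}\sum_j\ip{b^i_{z^i_j}}{b^{i'}_{z^{i'}_j}}\Big),\qquad\E_0L^+=1,
\end{equation}
where $L^+$ is the density associated with the sum of the $q$ drifts. The fields depend on the path, so we replace them by their worst value. For a set $I$ of sensors, let
\[
\Psi_I(z,z')=\sup_{b,b'\in\mathcal B}\sum_{j\in I}\ip{b_{z_j}}{b'_{z'_j}}\ \ge0 .
\]
Set $\Lambda=N^{0.252}$, $\Lambda'=N^{0.253}$ and $q_0=\lfloor0.001\log N/(\mu^2R)\rfloor$. Call a law on $\{1,\dots,K\}^2$ \emph{additive} if its density with respect to the uniform law has the form $g(k)+g(k')$ and is at most $3$. Appendix~\ref{app:emp} shows that, if the pairs $(z_j,z'_j)_{j\in I}$ are i.i.d.\ with an additive law, then
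\begin{equation}\label{eq:loss}
q\log\E\,e^{q\mu^2\Psi_I}\le\Lambda\qquad(1\le q\le q_0).
\end{equation}

A \emph{pattern} of length $r$ is a sequence of $r$ distinct sensors with a label for each.

\begin{Lemma}\label{lem:pattern}
For each pattern $\omega$ of length $r$, let $c_\omega\ge0$ be observable, with $\sum_\omega c_\omega\le c_*$. Let $A_\omega$ be the event that $z$ agrees with $\omega$ and that $\|b_k\|^2\le\alpha$ for every label $k$ of $\omega$. For every integer $2\le q\le q_0$,
\[
\E\sum_\omega c_\omega\one_{A_\omega}\le c_*e^\Lambda\Big(\frac{(NK)^{1/q}e^{q\mu^2\alpha/2}}K\Big)^r .
\]
\end{Lemma}
\begin{IEEEproof}
Let $\pi_\omega=\E_z[L(z)\one_{A_\omega}]$, where $\E_z$ averages over the prior with the path fixed. The left side equals $\E_0\sum c_\omega\pi_\omega$, which is at most $c_*(\sum_\omega\E_0\pi_\omega^q)^{1/q}$. Let $I$ be the set of sensors outside $\omega$. By \eqref{eq:rep},
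\[
\E_0\pi_\omega^q\le K^{-qr}e^{q^2\mu^2\alpha r/2}\,\E\exp\Big(\mu^2\sum_{i<i'}\Psi_I(z^i,z^{i'})\Big),
\]
with independent uniform labelings on $I$. Split the pairs $\{i,i'\}$ into $q$ matchings. The terms of one matching are independent, so H\"older's inequality and \eqref{eq:loss} bound the last expectation by $e^\Lambda$. Finally, there are at most $(NK)^r$ patterns.
\end{IEEEproof}

The second inequality carries the exact constant.

\begin{Lemma}\label{lem:mgf}
Let $\Kc$ be a set of $\kappa$ labels, and let $A$ be the event that $\|b_k\|^2\le\alpha$ for all $k\in\Kc$. Let $h_k\in\R^N$, $k\in\Kc$, be observable, with $\|h_k\|_\infty\le\delta\le1$ and $\sum_k\|h_k\|^2\le V$. For $0<\rho\le1/2$,
\[
\log\E\Big[\one_A\exp\sum_{k\in\Kc}\ip{h_k}{x_k}\Big]\le\frac VK+\frac{e^{4\delta}V}{2\rho K}+\frac{\rho m\kappa}2(e^{\mu^2\alpha}-1)+\Lambda .
\]
\end{Lemma}
\begin{IEEEproof}
Put $h_k=0$ for $k\notin\Kc$, $n_j=K^{-1}\sum_ke^{h_k(j)}$ and $t_{jk}=(e^{h_k(j)}-1)/n_j$. Then $|t_{jk}|\le e^{2\delta}|h_k(j)|$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
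\[
\exp\sum_k\ip{h_k}{x_k}\le e^{V/K}\prod_j\frac{e^{h_{z_j}(j)}}{n_j}=e^{V/K}\prod_j\Big(1+\sum_{k\in\Kc}t_{jk}x_k(j)\Big).
\]
The last product is the inner product of the tensors
\[
U=\bigotimes_j\big(1,(t_{jk}/\sqrt{\rho K})_{k\in\Kc}\big),\qquad\Phi(z)=\bigotimes_j\big(1,(\sqrt{\rho K}\,x_k(j))_{k\in\Kc}\big).
\]
The tensor $U$ is observable, and $\|U\|^2\le\exp(e^{4\delta}V/(\rho K))$. By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{eq:second}
\E_0\big\|\E_z[L(z)\one_A\Phi(z)]\big\|^2\le\exp\big(\rho m\kappa(e^{\mu^2\alpha}-1)+\Lambda\big).
\end{equation}
Now $\ip{\Phi(z)}{\Phi(z')}$ is the product over $j$ of
\[
\rho K\one_{z_j=z'_j\in\Kc}+\big(1+\rho\kappa/K-\rho\one_{z_j\in\Kc}-\rho\one_{z'_j\in\Kc}\big).
\]
This is a probability density for $(z_j,z'_j)$, and it describes a mixture. With probability $\rho\kappa/K$, the two labels are equal and lie in $\Kc$. Otherwise, they follow an additive law. Let $I$ be the set of sensors of the second kind. When $A$ holds for both labelings, the exponent in \eqref{eq:rep} is at most $\mu^2\alpha(N-|I|)+\mu^2\Psi_I$. Conditioning on $I$ and using \eqref{eq:loss}, we bound the left side of \eqref{eq:second} by
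\[
e^\Lambda\big(1+(\rho\kappa/K)(e^{\mu^2\alpha}-1)\big)^N ,
\]
which proves \eqref{eq:second}.
\end{IEEEproof}

\subsection{Overlaps of observable weights with the clusters}

Let $W$ be an observable $N\times n$ matrix of operator norm at most $1$, with $n\le\nu$. Denote by $\ell_j$ the norm of its $j$th row, so that $\sum\ell_j^2\le n$. Rank the sensors by decreasing $\ell_j$, and cut the list into consecutive \emph{blocks} of size $N_0=\lfloor N^{0.49}\rfloor$. Let $r(W)$ be the largest number of sensors that share both a block and a cluster. Define
\[
F_k^2=s_N(e^{\mu^2\|b_k\|^2}-1),\qquad F^2=s_N(e^{\mu^2R}-1),\qquad\lambda'=F^2/R .
\]
Then $F_k\le F$. By convexity, $\sum_kF_k^2\le\lambda'D$. By \eqref{eq:R}, $\lambda'<1-1/R$.

\begin{Proposition}\label{prop:bulk}
Fix $\varepsilon\in(0,1)$. The following statements hold outside an event of probability $e^{-\Lambda'}$, with $C$ independent of $C_1$.

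(i) If $\max_j\ell_j\le N^{-0.29}$, then $\|W^\tp x_k\|\le(1+\varepsilon)^2F_k+2N^{-0.02}$ for all $k$.

(ii) If $r(W)\le N^{0.3}$, then
\[
\Big(\sum_k\|W^\tp x_k\|^2\Big)^{1/2}\le(1+\varepsilon)^3\sqrt{\lambda'D}+C\big(n+\sqrt{n\,r(W)}\big).
\]
\end{Proposition}
\begin{IEEEproof}
\emph{Step 1: exceptional clusters.} Let $\beta$ range over the $O(\log N)$ values $(1+\varepsilon)^iK^{-1/2}\le\sqrt N$, $i\ge0$. Let $W'$ be observable, with $n$ columns and operator norm at most $1$. Call $k$ \emph{$\beta$-exceptional} if
\[
\|W'^\tp x_k\|\ge\beta\ge(1+\varepsilon)F_k .
\]
Let $\delta=\delta(\varepsilon)$ be small. Suppose that the rows of $W'$ have norm at most $\delta/\vartheta$, for some $\vartheta\le\delta K\beta$.

Fix a set $\Kc$ of $\kappa$ labels, and vectors $e_k$ in a $\delta$-net of the unit sphere of $\R^n$ with at most $(3/\delta)^n$ points. Apply Lemma~\ref{lem:mgf} with
\[
h_k=\vartheta W'e_k,\quad V=\vartheta^2\kappa,\quad\rho=\frac\vartheta{K\beta},\quad s_N(e^{\mu^2\alpha}-1)=\frac{\beta^2}{(1+\varepsilon)^2}.
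\]
Its right side is at most $\Lambda+\vartheta\beta\kappa\,[\delta+e^{4\delta}/2+(1+\varepsilon)^{-2}/2]$. If all labels of $\Kc$ are $\beta$-exceptional, then $A$ holds and $\sum\ip{h_k}{x_k}\ge(1-\delta)\vartheta\beta\kappa$ for some choice of the $e_k$. By Markov's inequality, this has probability at most $(3/\delta)^{n\kappa}e^{\Lambda-c\vartheta\beta\kappa}$. Take a union bound over $\Kc$. Outside probability $Ke^{-2\Lambda'}$, the number $\kappa$ of $\beta$-exceptional labels is zero or satisfies
\begin{equation}\label{eq:exc}
c\vartheta\beta\kappa\le\kappa\big(Cn+\log(eK/\kappa)\big)+3\Lambda'.
\end{equation}
For $\vartheta=\delta N^{0.29}$ and $\beta\ge N^{-0.02}$, this forces $\kappa=0$. A label violating (i) would be exceptional for the largest grid value $\beta\le\|W^\tp x_k\|$. This proves (i).

\emph{Step 2: decomposition.} Write $r=r(W)$. In block $i+1$ we have $\ell_j\le\sqrt{n/(iN_0)}$. Let $I$ be the set of sensors with rank in $(N_0,N^{0.6}]$. Summing over blocks gives, for all $k$,
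\begin{equation}\label{eq:mid}
\sum_{j\in I\cap C_k}\ell_j+\frac1K\sum_{j\in I}\ell_j\le\frac{2r\sqrt nN^{0.3}}{N_0}+\frac{\sqrt nN^{0.3}}K\le rN^{-0.18}.
\end{equation}
Write $W=W^1+W^2+W^3$, keeping respectively the rows of rank at most $N_0$, in $(N_0,nK]$, and above $nK$. Since $M\preceq\sum_k\one_{C_k}\one_{C_k}^\tp$, we have $\sum_k\|(W^1)^\tp x_k\|^2\le rn$.

\emph{Step 3: the rows of $W^2$.} In this step, all sums are over these rows. Call $k$ \emph{weak} if $\|b_k\|^2\le1/\log N$. At most $D\log N$ labels are not weak. Let $H$ be the sum of $\ell_i\ell_j$ over the ordered pairs $i\ne j$ that have the same weak label. By \eqref{eq:mid} and $r\le N^{0.3}$,
\[
\sum_k\|(W^2)^\tp x_k\|^2\le\sum_k\Big(\sum_{j\in C_k}\ell_j\Big)^2\le n+H+r .
\]
Again by \eqref{eq:mid}, deleting one sensor lowers $H$ by at most $rN^{-0.42}$. Let $p=\lceil3\Lambda'\rceil$. If $H\ge r$, deleting $2p$ sensors therefore leaves at least $H/2$. In that case, the sum of $\prod\ell_i\ell_j$ over sequences of $p$ disjoint such pairs is at least $(H/2)^p$.

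We bound the expectation of this sum by Lemma~\ref{lem:pattern}, with patterns of length $2p$, $\alpha=1/\log N$ and $q=q_0$. Since $(\sum\ell_j)^2\le n^2K$, we may take $c_*=(n^2K^2)^p$. The expectation is then at most $e^\Lambda(Cn^2)^p$. Hence $H\le r+Cn^2$ outside probability $e^{-2\Lambda'}$.

\emph{Step 4: the rows of $W^3$.} These rows have norm at most $K^{-1/2}$. Let $c_k=\|(W^3)^\tp x_k\|$. The labels with $c_k\le(1+\varepsilon)^3F_k$ contribute at most $(1+\varepsilon)^6\lambda'D$ to $\sum c_k^2$. Those with $c_k\le C_2n/\sqrt K$ contribute at most $C_2^2n^2$, where $C_2$ is a large constant.

Consider any other label. Applying (i) to the rows of rank above $N^{0.6}$, and \eqref{eq:mid} to the remaining rows of $W^3$, we get
\[
c_k\le\frac{c_k}{1+\varepsilon}+2N^{-0.02}+rN^{-0.18}.
\]
Thus $c_k\le\beta_*:=CrN^{-0.02}$. Moreover, $k$ is $\beta$-exceptional for $W^3$, where $\beta$ is the largest grid value not exceeding $c_k$. Use \eqref{eq:exc} with $\vartheta=\delta\sqrt K$. For $C_2$ large, the number of such labels at level $\beta$ is at most
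\[
Ke^{-c\sqrt K\beta}+C\Lambda'/(\sqrt K\beta).
\]
Multiply by $4\beta^2$ and sum over the grid up to $\beta_*$. These labels contribute at most $C+C\Lambda'\beta_*/\sqrt K\le Cr$.

The triangle inequality gives (ii). The excluded events have total probability $O(K\log N)e^{-2\Lambda'}\le e^{-\Lambda'}$.
\end{IEEEproof}

\subsection{From large sets of sensors to pairs}

Let $p(r)$ be the supremum, over observable sets $S$ with $|S|\le N_0$, of the probability that $S$ contains $r$ sensors of one cluster. Because of the factor $e^\Lambda$, Lemma~\ref{lem:pattern} controls $p(r)$ only for very large $r$. The next result removes this limitation.

\begin{Proposition}\label{prop:small}
We have $p(r)\le N^{-r/200}$ for all $r\ge200$. Moreover, an observable set of size at most $N^{0.11}$ contains two sensors of one cluster with probability at most $N^{-1/4}$.
\end{Proposition}
\begin{IEEEproof}
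\emph{Step 1: a recursive inequality.} Let $J$ be a set of $r\ge2$ sensors. Let $\Pb_J$ be the law conditioned on $z$ being constant on $J$, an event of probability $K^{1-r}$. Define
\[
\hat u_t=\E_J[u_t\mid(y_{t'})_{t'\le t}],\qquad H_J=\int_0^\nu\|\hat u_t\|^2dt .
\]
The drift is bounded. By the estimator--correlator formula~\cite{Kailath}, \cite[Ch.~7]{LS}, the path has density
\[
L_J=\exp\Big(\int\ip{\hat u_t}{dy_t}-H_J/2\Big)
\]
under $\Pb_J$. Comparing $L_J^q$ with the exponential martingale of $q\hat u$ gives $\E_0[L_J^q\one_{H_J\le h}]\le e^{q(q-1)h/2}$. For an observable set $S$ with $|S|\le u$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\Pb_J(J\subset S)\le e^{qh/2}\,\Pb_0(J\subset S)^{1-1/q}+\Pb_J(H_J>h).
\end{equation}

We now bound $H_J$. Let $v_t$ be a unit vector in the direction of $\hat u_t$. It is observable. On $G_\tau$ we have $w_\tau^\tp Mw_\tau\le D$, and so $\ip{v_t}{u_t}^2\le\mu^2D\,v_t^\tp Mv_t$. Since $v_t^\tp Mv_t\le N$, Jensen's inequality gives, for $x\ge1$,
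\[
\|\hat u_t\|^2\le\mu^2D\Big(x+N\,\Pb_J\big(v_t^\tp Mv_t>x\mid(y_{t'})_{t'\le t}\big)\Big).
\]
Take $h=2\mu^2\nu Dx$. By Markov's inequality and $\Pb_J\le K^{r-1}\Pb$,
\[
\Pb_J(H_J>h)\le NK^{r-1}\sup_v\Pb(v^\tp Mv>x),
\]
where $v$ ranges over observable unit vectors. Let $r'\le N^{0.3}$ and $x=C(D+r')$. By Proposition~\ref{prop:bulk}(ii) with $n=1$, and a union bound over blocks, the supremum is at most $e^{-\Lambda'}+Np(r')$.

Multiply \eqref{eq:holder} by $K^{1-r}$ and sum over $J$, with $q=1000$. Since $\sum_J\Pb_0(J\subset S)\le u^r$, H\"older's inequality gives $\sum_J\Pb_0(J\subset S)^{1-1/q}\le N^{r/q}u^r$. The probability that $S$ contains $r$ sensors of one cluster is therefore at most
\begin{equation}\label{eq:boot}
K\Big(\frac{uN^{0.001}}K\Big)^re^{C\nu D(D+r')}+N^{r+2}\big(e^{-\Lambda'}+p(r')\big).
\end{equation}

\emph{Step 2: descent.} Let first $r\ge\Lambda$. Lemma~\ref{lem:pattern}, with $q=2000$, $\alpha=R$ and $c_*=KN_0^r$, gives
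\[
p(r)\le Ke^\Lambda(CN^{-0.009})^r\le N^{-r/200}.
\]
Let now $200\le r<\Lambda$, and assume the claim for $r'=1000r$. Since $\nu D^2=o(\log N)$, the exponential in \eqref{eq:boot} is $N^{o(1)r}$, uniformly in $r$. With $u=N_0$, we obtain
\[
p(r)\le N^{1/2-(0.009-o(1))r}+N^{r+2}(e^{-\Lambda'}+N^{-5r})\le N^{-r/200}.
\]
The first claim follows by downward induction. For the second, take $r=2$, $r'=2000$ and $u=N^{0.11}$ in \eqref{eq:boot}, which gives $N^{-0.278+o(1)}$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:core}}

Take $W=W_\nu$. By Proposition~\ref{prop:small}, the following hold outside probability $O(N^{-1/4})$:
\begin{itemize}
\item $r(W)\le200$;
\item no cluster contains two sensors with $\ell_j\ge N^{-0.05}$, as there are at most $\nu N^{0.1}$ such sensors;
\item the two output sensors have different labels.
\end{itemize}
It remains to check the two conditions of $G_\nu$. Choose $\varepsilon$ with $(1+\varepsilon)^3\sqrt{1-1/R}<1$. Proposition~\ref{prop:bulk}(ii) gives
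\[
\Big(\sum_k\|W^\tp x_k\|^2\Big)^{1/2}\le(1+\varepsilon)^3\sqrt{\lambda'D}+C\nu\le\sqrt D
\]
if $C_1$ is large enough.

For the other condition, let $e$ range over an $\varepsilon$-net of the unit sphere of $\R^\nu$, with at most $(3/\varepsilon)^\nu$ points. Let $w=We$, and let $w'$ be its restriction to the sensors of rank above $N^{0.6}$. Apply Proposition~\ref{prop:bulk}(i) to each vector $w'/\max(\|w'\|,\varepsilon)$. This gives
\[
|\ip{w'}{x_k}|\le(1+\varepsilon)^2F(\|w'\|+\varepsilon)+o(1).
\]
By \eqref{eq:mid}, the ranks in $(N_0,N^{0.6}]$ contribute $o(1)$ to $\ip w{x_k}$. In the first block, $C_k$ has at most $200$ members, and all but one have $|w_j|<N^{-0.05}$. The remaining one has $|w_j|\le\sqrt{1-\|w'\|^2}$. The term $\one/K$ contributes $o(1)$ on this block. By the Cauchy--Schwarz inequality and the net property,
\[
\|W^\tp x_k\|\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\big(\sqrt{1+F^2}+\varepsilon F\big)+o(1).
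\]
By \eqref{eq:R}, this is less than $\sqrt R$ if $\varepsilon$ was chosen small enough. Hence $G_\nu$ holds. \hfill$\blacksquare$

\section{Clustering algorithm}\label{sec:algo}

The algorithm keeps the architecture of CENTREx: it draws a seed, iterates weighted sums, and marks one cluster at a time. Set $\lambda=s_N\mu^2$ and $a_{\max}=(\log\log N)^2$.

\subsubsection{Initialization}
Let $j_0$ be the seed, and let $w_1$ be the unit vector proportional to $\one_{\{j_0\}}-\one/N$. Set $\beta_1=\mu$, $a_0=0$ and $E_0(j)=1$. Repeat the next three steps for $\tau=1,2,\dots$

\subsubsection{Weighted sum}
Let $v_\tau$ be the normalized component of $Y^\tp w_\tau$ orthogonal to $v_1,\dots,v_{\tau-1}$. Let $y_\tau$ be the component of $Yv_\tau$ orthogonal to $\one,w_1,\dots,w_\tau$. This takes one round. Indeed,
\[
Y^\tp w_\tau-\sum_{\sigma<\tau}\ip{Yv_\sigma}{w_\tau}v_\sigma
\]
is a weighted sum of the measurements with known weights, and the round reveals its norm.

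\subsubsection{Marking}
If $\beta_\tau\ge\log^2N$, mark $j_0$ and every sensor $j$ with $y_\tau(j)\ge\beta_\tau/2$. Return the marked set and stop.

\subsubsection{Update of the weights}
Set $a_\tau=\min(a_{\tau-1}+\beta_\tau^2,a_{\max})$ and $\gamma_\tau=\sqrt{a_\tau-a_{\tau-1}}$. Each sensor $j\ne j_0$ draws a fresh $\xi_\tau(j)\sim\mathcal N(0,1)$ and computes
\begin{align*}
\tilde y_\tau(j)&=(\gamma_\tau/\beta_\tau)\,y_\tau(j)+\sqrt{1-\gamma_\tau^2/\beta_\tau^2}\;\xi_\tau(j),\\
E_\tau(j)&=E_{\tau-1}(j)\exp\big(\gamma_\tau\tilde y_\tau(j)-\gamma_\tau^2/2\big),\\
f_{\tau+1}(j)&=\frac{E_\tau(j)-E_{\tau-1}(j)}{\sqrt{N(e^{a_\tau}-e^{a_{\tau-1}})}} .
\end{align*}
Set $f_{\tau+1}(j_0)=0$. Let $w_{\tau+1}$ be the normalized component of $f_{\tau+1}$ orthogonal to $\one,w_1,\dots,w_\tau$, and set
\[
\beta_{\tau+1}^2=\lambda(e^{a_\tau}-e^{a_{\tau-1}}).
\]

To obtain the whole partition, start again from an unmarked sensor until none is left.

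Appendix~\ref{app:algo} shows that $y_\tau(j)$ is close to an $\mathcal N(\beta_\tau,1)$ variable in the cluster of the seed, and to an $\mathcal N(0,1)$ variable elsewhere. Thus $E_\tau(j)$ is the likelihood ratio for the membership of sensor $j$, and it replaces the Wald p-value as a weight. The noise $\xi_\tau$ is used at most once, to keep the last weights of moderate size.

\section{Conclusion \& perspectives}\label{sec:concl}

For a balanced mixture with Gaussian centroids, $K\asymp\sqrt N$ and $d\gg N^3$, we have found the exact noise limit of protocols that use between $C\log^*N$ and $(\log N)^{1/20}$ weighted averages. A single seed attains it, and it lies below the spectral threshold. Estimating one centroid at a time from one measurement, which~\cite{PDS} adopted for practical reasons, is therefore optimal in this class once the weights are chosen appropriately.

The converse is a statement about the number of rounds, and it does not assert computational hardness. With polynomially many rounds, one can try many pairs of seeds, which should lower the threshold as it does for hidden cliques~\cite{AKS}. We do not know whether the converse extends to $N^c$ rounds for some $c>0$, or to dimensions between $N$ and $N^3$. Finally, unlike CENTREx, our algorithm is tuned with $K$ and $\mu$. It would be useful to reach the same limit without them.

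\appendices

\section{Proof of \eqref{eq:loss}}\label{app:emp}

We use two standard inequalities.

The first is the matrix Bernstein inequality~\cite[Thm.~6.1.1]{Tropp}. Let $Z_j$ be independent centered $K\times K$ matrices of norm at most $1$. If $\sum\E Z_jZ_j^\tp$ and $\sum\E Z_j^\tp Z_j$ have norm at most $v$, then $\E\|\sum Z_j\|\le\sqrt{2v\log(2K)}+\frac13\log(2K)$.

The second is Bousquet's inequality~\cite{Bousquet}. Let $Z=\sup_f\sum_{j\le n}f(U_j)$, where the $U_j$ are i.i.d.\ and $f$ ranges over a separable class with $\E f=0$ and $|f|\le1$. Then, for $t\ge0$,
\[
\log\E e^{t(Z-\E Z)}\le\big(n\sup_f\E f^2+2\E Z\big)(e^t-t-1).
\]

Let $\tilde e_k$ be the $k$th basis vector of $\R^K$ minus $\one/K$, and let $Z_j=\tilde e_{z_j}\tilde e_{z'_j}^\tp$. Under an additive law, $\E Z_j=0$ and we may take $v=3m$. For $b,b'\in\mathcal B$, viewed as $K\times\nu$ matrices, $\ip{b_{z_j}}{b'_{z'_j}}=\operatorname{tr}(b^\tp Z_jb')$. Therefore
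\[
\E\Psi_I\le D\,\E\Big\|\sum_{j\in I}Z_j\Big\|\le CD\sqrt{m\log N}.
\]
Each term $\ip{b_{z_j}}{b'_{z'_j}}$ is centered, is bounded by $R$, and has second moment at most $3D^2/K^2$. Bousquet's inequality for $\Psi_I/R$ gives
\[
\log\E e^{t\Psi_I}\le e^{tR}N^{1/4}\log^2N .
\]
For $t=q\mu^2$ with $q\le q_0$, we have $e^{tR}\le N^{0.001}$, and \eqref{eq:loss} follows.

\section{Proof of Theorem~\ref{thm}(b)}\label{app:red}

Let $1\le T\le(\log N)^{1/20}$ bound the number of rounds.

\emph{Step 1: the Gram matrix.} Let $Z$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $1$ off the diagonal and $2$ on it. If $X$ is an $N\times d$ standard Gaussian matrix and $d/N^3\to\infty$, then the total variation distance between $(XX^\tp-dI)/\sqrt d$ and $Z$ tends to $0$~\cite{JL,BDER}.

Given $z$, the columns of $Y/\sqrt{1+\eta}$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma=I+\mu M_0/\sqrt d$ and $(M_0)_{ij}=\one_{z_i=z_j,\,i\ne j}$. Up to $o(1)$ in total variation, $(YY^\tp/(1+\eta)-dI)/\sqrt d$ is thus distributed as $\mu M_0+\Sigma^{1/2}Z\Sigma^{1/2}$.

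With probability $1-o(1)$, all clusters have size at most $2m$, and the eigenvalues $\sigma_i$ of $\Sigma$ are $1+o(1)$. In an eigenbasis of $\Sigma$, the conjugation multiplies the variance of entry $(i,j)$ by $\sigma_i\sigma_j$. The Kullback--Leibler divergence between $\Sigma^{1/2}Z\Sigma^{1/2}$ and $Z$ is therefore at most
\[
C\sum_{i,j}(\sigma_i\sigma_j-1)^2\le CN\|\Sigma-I\|_F^2\le CN^2m/d=o(1).
\]
After subtracting a known matrix, we may assume that the protocol sees the diagonal of
\[
A=S+Z,\qquad S=\mu\big(M-(1-1/K)I\big),
\]
and one product $Aw$ per round. The matrix $S$ has zero diagonal.

\emph{Step 2: what the protocol sees.} Equip the symmetric matrices with the inner product $\frac12\operatorname{tr}(UV)$, for which $Z$ is standard Gaussian. Let $P=P_\tau$ be the projector onto the span of the first $\tau$ weight vectors, and let $Q=I-P$. After round $\tau$, the protocol has seen the projection $\Pi_\tau A$ of $A$ onto the orthogonal sum
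\[
\{U:QUQ=0\}\oplus\Ec_\tau,\qquad\Ec_\tau=\{QUQ:U\text{ diagonal}\}.
\]
For every symmetric $U$,
\begin{equation}\label{eq:dom}
\|\Pi_\tau U\|^2=\|UP\|_F^2-\tfrac12\|PUP\|_F^2+\|\Pi_{\Ec_\tau}U\|^2 .
\end{equation}

Let $\Ec'_\tau\subset\Ec_\tau$ correspond to the diagonal matrices supported on $\{j:P_{jj}\le1/4\}$. Its orthogonal complement in $\Ec_\tau$ has dimension at most $4T$. Choose an orthonormal basis $(U_i)$ of this complement.

Each $U_i$ differs by a diagonal matrix from a symmetric matrix $V_i$ of rank at most $2T$. The off-diagonal part of $V_i$ has Frobenius norm at most $\sqrt2$. So the diagonal part of $V_i$ is within $\sqrt2$ of a matrix of rank $2T$. By the Eckart--Young theorem, its entries other than the $2T$ largest in absolute value have Euclidean norm at most $\sqrt2$. Setting those $2T$ entries of $V_i$ to zero gives a matrix $V'_i$ of rank at most $4T$, with $\|V'_i\|_F\le2$, that agrees with $U_i$ off the diagonal.

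\emph{Step 3: simulation.} We simulate the protocol with the oracle $w\mapsto\mu Mw+\mathcal N(0,I_N)$, which is equivalent to $w\mapsto Sw+\mathcal N(0,I_N)$. In round $\tau$, extend the orthonormal queries so that their span contains the new weight vector and the ranges of the $V'_i$. Let $P^+_\tau$ be the projector onto this span. In total, at most $\nu=17T^3\le(\log N)^{1/6}$ queries are needed, and we pad to exactly $\nu$ at the end. For each $\tau=0,\dots,T$, we also take an \emph{extra observation}, equal to $\Pi_{\Ec_\tau}S$ plus fresh standard Gaussian noise in $\Ec_\tau$.

For a positive semidefinite operator $\mathcal I$, call $\mathcal IS+\mathcal N(0,\mathcal I)$ an observation with information $\mathcal I$. The sum of two independent observations has the sum of their informations, and is a sufficient statistic. Conversely, an observation with information $\mathcal I_1+\mathcal I_2$ can therefore be split, without knowing $S$, into independent observations with informations $\mathcal I_1$ and $\mathcal I_2$.

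After round $\tau$, the collected information has the quadratic form
\[
U\mapsto\|UP_\tau^+\|_F^2+\sum_{\sigma\le\tau}\|\Pi_{\Ec_\sigma}U\|^2 .
\]
By \eqref{eq:dom}, it dominates $\Pi_\tau$. In each round we can thus split off an observation with information $\Pi_\tau-\Pi_{\tau-1}$, where $\Pi_{-1}=0$. We pass it to the protocol and keep the independent remainder for later rounds. Given $S$, the protocol's view then has exactly the right law.

\emph{Step 4: removing the extra observations.} Suppose that the queries made up to round $\tau$ satisfy the two conditions defining the events $G$. Then every row of $SP$ has norm at most $\mu(\sqrt R+1)$, so that $|(SP)_{jj}|\le C\sqrt{P_{jj}}$. Also $\|P_\tau^+SP_\tau^+\|_F\le CD$. Since $S_{jj}=0$,
\[
(QSQ)_{jj}=-2(SP)_{jj}+(PSP)_{jj},\qquad\text{and so}\qquad\sum_j(QSQ)_{jj}^2\le CD^2 .
\]
A diagonal $U$ supported on $\{j:P_{jj}\le1/4\}$ satisfies
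\[
\|QUQ\|_F^2\ge\sum_jU_{jj}^2(1-2P_{jj})\ge\tfrac12\|U\|_F^2 .
\]
Hence $\|\Pi_{\Ec'_\tau}S\|^2\le CD^2$. Moreover, $|\ip S{U_i}|=|\ip S{V'_i}|\le CD$. Altogether, $\|\Pi_{\Ec_\tau}S\|^2\le CTD^2$.

Now switch off the signal, in the oracle and in the extra observations, as soon as one of the events $G$ fails. Let $\mathcal A$ be the event that $G_\nu$ fails or that the output sensors share a label. The two simulations agree until the switch. The success probability of the protocol is therefore at most $\Pb(\mathcal A)+o(1)$.

Finally, let $\Pb'$ be the law under which the extra observations are pure noise. Under $\Pb'$ they are only a randomization, so Proposition~\ref{prop:core} gives $\Pb'(\mathcal A)\le N^{-1/5}$. The total signal energy of the extra observations is at most $CT^2D^2=O(T^{14})=o(\log N)$. Thus $\E'(d\Pb/d\Pb')^2\le N^{o(1)}$. The Cauchy--Schwarz inequality gives $\Pb(\mathcal A)\le N^{-1/10+o(1)}$. \hfill$\blacksquare$

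\section{Proof of Theorem~\ref{thm}(a)}\label{app:algo}

\emph{Step 1: number of rounds.} Until the cap $a_{\max}$ is reached,
\[
a_\tau+\beta_{\tau+1}^2=\mu^2+\lambda(e^{a_\tau}-1).
\]
Since $\mu>\mu_c$, the increments $\beta_\tau^2$ are bounded below. After a bounded number of rounds, the right side is at least $e^{a_\tau/2}$. Within $O(\log^*N)$ rounds, the algorithm therefore stops or reaches the cap.

Suppose that it reaches the cap in round $\tau$. Then $\beta_\tau<\log^2N$, so $a_{\tau-1}=O(\log\log N)$. Hence $\beta_{\tau+1}^2\ge\lambda e^{a_{\max}}/2$, and the algorithm stops in the next round. In all cases $\gamma_\tau\ge c$ and $\beta_\tau\le\Gamma$, where $\Gamma=\exp((\log N)^{0.7})$.

\emph{Step 2: Gaussian representation.} We use the conditioning method of Bolthausen~\cite{Bolthausen}. Write $Y=\Theta+X$, where $\Theta$ has rows $\theta_{z_j}$, and condition on the labels and the centroids. Given $X^\tp w_\sigma$ and $Xv_\sigma$ for the directions used so far, the block of $X$ orthogonal to these directions is still standard Gaussian. Hence there are independent standard Gaussian vectors $g'_\tau\in\R^d$ and $g_\tau\in\R^N$, each independent of what precedes it, with the following properties:
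\begin{itemize}
\item $v_\tau$ is the normalized component of $\Theta^\tp w_\tau+g'_\tau$ orthogonal to $v_1,\dots,v_{\tau-1}$;
\item $y_\tau$ is the component of $\Theta v_\tau+g_\tau$ orthogonal to $\one,w_1,\dots,w_\tau$.
\end{itemize}
All the estimates below hold with probability $1-N^{-\omega(1)}$. Binomial and Gaussian tail bounds give
\begin{equation}\label{eq:typ}
\begin{gathered}
|C_k|=m(1+O(N^{-1/5})),\qquad\|\Theta\|^2\le Cm\eta d,\\
\ip{\theta_k}{\theta_l}=\eta d\,\one_{k=l}+O(\eta\sqrt d\log N).
\end{gathered}
\end{equation}

\emph{Step 3: ideal weights.} Let $k_0=z_{j_0}$ and $y^\circ_\tau=\beta_\tau\one_{C_{k_0}}+g_\tau$. Define $E^\circ_\tau$ and $f^\circ_\tau$ from $y^\circ$ by the formulas of the algorithm, with the same $\xi_\tau$. These variables are independent across sensors.

Outside $C_{k_0}$, the sequence $E^\circ_\tau(j)$ is a martingale with second moment $e^{a_\tau}$. The variables $\sqrt Nf_\tau^\circ(j)$ are thus centered and orthonormal. Inside $C_{k_0}$, we have $\E E_\tau^\circ(j)=e^{a_\tau}$, and so $\mu m\,\E f_\tau^\circ(j)=\beta_\tau$.

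All entries of $g_\tau$ and $\xi_\tau$ are at most $(\log N)^{0.6}$ in absolute value. Then $E_\tau^\circ$ and $\sqrt N|f^\circ_\tau|$ are at most $\Gamma$. Their fourth moments are at most $e^{Ca_{\max}}$, so this truncation changes first and second moments by $N^{-\omega(1)}$. Hoeffding's inequality gives, for $\sigma,\tau\ge2$ and all $k$,
\begin{equation}\label{eq:ideal}
\begin{gathered}
\ip{f^\circ_\sigma}{f^\circ_\tau}=\one_{\sigma=\tau}+O(\Gamma^3N^{-1/2}),\qquad\ip{f^\circ_\tau}\one=O(\Gamma^3),\\
\mu\ip{f^\circ_\tau}{\one_{C_k}}=\beta_\tau\one_{k=k_0}+O(\Gamma^3N^{-1/5}).
\end{gathered}
\end{equation}

\emph{Step 4: comparison.} Let $\delta=\min(\varepsilon_0/4,1/5)$. We bound, in this order and for $\tau=1,2,\dots$, the three errors
\[
\sqrt N\|w_\tau-f^\circ_\tau\|_\infty\ \ (\tau\ge2),\qquad\max_k|\ip{\theta_k}{v_\tau}-\beta_\tau\one_{k=k_0}|,\qquad\max_{j\ne j_0}|y_\tau(j)-y_\tau^\circ(j)| .
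\]
Suppose that the preceding errors are at most $\epsilon\in[N^{-\delta},N^{-\delta/2}]$. We claim that the next one is at most $\Gamma^C\epsilon$, with $C$ independent of $\tau$.

Consider the first error. On the relevant range the exponential is $\Gamma^C$-Lipschitz, so $\sqrt N\|f_\tau-f^\circ_\tau\|_\infty\le\Gamma^C\epsilon$. Projecting away from $\one$ and $w_1$ sets the entry $j_0$ to zero and centers the other entries. By \eqref{eq:ideal}, this centering changes each entry by at most $\Gamma^C\epsilon/\sqrt N$. So do the projections away from $w_2,\dots,w_{\tau-1}$ and the normalization. This proves the claim for the first error. Since $m=O(\sqrt N)$, it also gives
\begin{equation}\label{eq:over}
\mu\ip{w_\tau}{\one_{C_k}}=\beta_\tau\one_{k=k_0}+O(\Gamma^C\epsilon).
\end{equation}
For $\tau=1$, \eqref{eq:over} follows from the definition of $w_1$.

Consider the second error. By \eqref{eq:typ}, $\|\Theta^\tp w_\tau\|=O((Nd)^{1/4})$. The vector that is normalized to give $v_\tau$ therefore has norm $\sqrt d(1+O(N^{-\delta}))$. Its inner product with $\theta_k$ is
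\[
\|\theta_k\|^2\ip{w_\tau}{\one_{C_k}}+\sum_{j\notin C_k}w_\tau(j)\ip{\theta_k}{\theta_{z_j}}-\sum_{\sigma<\tau}\ip{\theta_k}{v_\sigma}\ip{\Theta v_\sigma}{w_\tau}+O(\|\theta_k\|\log N),
\]
where the last term comes from $g'_\tau$. After division by $\sqrt d$, the last three terms are respectively $O(\sqrt{N/d}\log N)$, $O(\Gamma^3\sqrt{N/d})$ and $O(d^{-1/4}\log N)$. Since $\|\theta_k\|^2/\sqrt d=\mu(1+O(N^{-\delta}))$, the claim follows from \eqref{eq:over}.

Consider the third error. At $j\ne j_0$, the projection subtracts two quantities from $(\Theta v_\tau+g_\tau)(j)$. One is the average over the sensors other than $j_0$, which is $O(\Gamma\epsilon)$. The other is
\[
\sum_{2\le\sigma\le\tau}w_\sigma(j)\ip{w_\sigma}{\Theta v_\tau+g_\tau}.
\]
Here $|w_\sigma(j)|\le2\Gamma/\sqrt N$ and $\ip{w_\sigma}{\Theta v_\tau}=O(\Gamma^2+\sqrt N\epsilon)$. Also $\ip{w_\sigma}{g_\tau}=O(\log N)$, by independence. This proves the claim.

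There are $O(\log^*N)$ rounds, so all errors are at most $N^{-\delta}\Gamma^{O(\log^*N)}=N^{-\delta+o(1)}$. In the last round, $\beta_\tau\ge\log^2N$ and
\[
y_\tau(j)=\beta_\tau\one_{j\in C_{k_0}}+O(\log N)\qquad(j\ne j_0).
\]
The marked set is therefore $C_{k_0}$. A union bound over the $N$ possible seeds shows that every run returns a cluster, so $K$ runs recover the partition. \hfill$\blacksquare$

\end{document}
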